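# A Sharp Trade-off Between Size and Horizon in Learning Connected POMDPs from Costly Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A *look* is a costly action that reveals the state of a POMDP. We ask how many looks it takes to learn a near-optimal $T$-step policy that never looks. Suppose that looks leave the state unchanged, that the model has $d$ transition parameters and diameter at most $d$, and that computation is unrestricted. We show that $d^{O(2^q)}T^{1/q}$ looks suffice for every integer $q\ge1$, up to logarithms, and that the exponent of $d$ must grow exponentially in $q$. When $d=(\log T)^c$ for a constant $c\ge4$, the minimax number of looks is $T^{(1+o(1))/\log_2\log_2T}$.

## Introduction

In a Partially Observable MDP (POMDP), an agent controls a state that it cannot see. In an Unobservable MDP (UMDP), it receives no signal at all. Such an environment becomes learnable if the agent can borrow an expensive sensor that shows the state. We call each use of this sensor a look.

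Fox & Tennenholtz (2007) proved that polynomially many steps suffice to learn an UMDP in this way. Their motivating agent uses the sensor for a while and then acts without it, so its main expense is the number of looks. For a horizon of $T$ steps, their algorithm UR-MAX takes on the order of $T^5$ looks.

Later work gives polynomial bounds in many related models (Nam, Fleming, & Brunskill 2021; Liu et al. 2022; Lee et al. 2023; Gao et al. 2025). For predicting the effect of every action sequence, Huang, Flammia, & Preskill (2022) and Ryabchenko & Mou (2025) obtain bounds quadratic in the horizon. Horizon-free algorithms for MDPs (Wang et al. 2020; Wang et al. 2024) use few episodes, but see $T$ states in each. To our knowledge, no earlier bound is both polynomial in the size of the model and sublinear in $T$, even if the agent may restart from any state.

There is a reason for this barrier. A transition of probability $1/T$ can decide the value of a plan, and finding it by watching single steps takes about $T$ looks. A long run followed by one look amplifies such effects, but its outcome is a polynomial of degree $T$ in the unknown parameters.

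We break the barrier and determine how far it can be broken. Our main results concern looks that leave the state unchanged, as in Hansen, Barto, & Zilberstein (1997). Let $N^*(d,T)$ be the minimax number of looks for constant accuracy, over POMDPs whose size and diameter are at most $d$. Logarithms written $\log$ are to base 2.

- For every $q\ge1$, we have $N^*(d,T)\le d^{O(2^q)}T^{1/q}\log^4(2T)$.
- For $q\ge3$, every bound of the form $d^aT^{1/q}\,\mathrm{polylog}\,T$ has $a\ge2^{q-2}/q$. In particular, no bound polynomial in $d$ and $\log T$ exists.
- If $\log^4T\le d\le T^{o(1)}$, then
$$N^*(d,T)=T^{(1+o(1))/\log\log_dT}.$$

The lower bounds hold already for UMDPs, and allow any number of steps between looks. The upper bound gives interaction complexity $\tilde O((T+C)^{1+1/q})$ in the horizon and the cost $C$ of a look. With twice the exponent of $T$, the bound on looks extends to sensors that disturb the state through a well-conditioned matrix. Without a bound on the diameter, nearly $T$ looks can be necessary. Our algorithm is not computationally efficient.

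The upper bound rests on a structural fact. On a set of models that roughly agree about all shorter plans, the outcome of a long plan is very close to a polynomial of low degree. Each doubling of the degree extends the horizon by a factor of about the sample size. The lower bound is an environment in which each of these doublings really takes place.

Several ingredients have precedents. Experiments of doubling length are used in gate set tomography (Nielsen et al. 2021). Elimination by likelihood is standard (Liu et al. 2022). Our polynomials come from a variant of the error-reduction recursion that Chattopadhyay & Liao (2020; 2023) developed for derandomization. We count experiments by a volume argument, as UR-MAX does, in a form taken from barycentric spanners (Awerbuch & Kleinberg 2008) and the eluder dimension (Russo & Van Roy 2013). Our hard instance is a combination lock with a hierarchy of time scales resembling that of the East model (Sollich & Evans 1999).

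We first define the models. We then present the algorithm, analyze it, and prove the lower bound. The last section treats interaction complexity and the two assumptions.

## Models

**Definition 1 (Costly-Observable POMDP)** *A model is a tuple $M=\langle S,A,O,r,t,C\rangle$ where*

- *$S$, $A$ and $O$ are finite sets of states, actions and free signals, with $n=|S|\ge2$ and $k=|A|$,*
- *$r:S\to[0,1]$ is the reward function,*
- *$t:S\times A\to\Delta(O\times S)$ gives the joint law of the signal and the next state, and*
- *$C\ge0$ is the cost of an extra action, the look, which reveals the state and leaves it unchanged.*

*The size of $M$ is $d=n^2k|O|$. If $|O|=1$, the underlying model is an UMDP.*

The agent knows everything except $t$. It does not observe rewards, and it interacts along a single trajectory.

**Definition 2 (Diameter)** *$M$ has diameter at most $D$, a positive integer, if for all $s,s'$ an agent that knows $t$ and sees every state can get from $s$ to $s'$ in at most $D$ expected steps.*

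A *plan* of length $i$ chooses $i$ actions from $A$, each as a function of the preceding signals. It never looks. Its $T$-step return is $\mathbf E\frac1T\sum_{i=1}^Tr(s_i)$. Randomized plans are mixtures of these and have no higher return.

**Definition 3 (Observation Complexity)** *$N^*(d,T)$ is the least $N$ for which some algorithm does the following in every model of size and diameter at most $d$. It looks at most $N$ times, and with probability at least $2/3$ it outputs, for each initial state, a plan whose $T$-step return is within $1/20$ of the best plan's.*

A *table* is a function $\theta:S\times A\to\Delta(O\times S)$, viewed as a point of $\mathbb R^d$. The *outcome* of a plan is its string of signals together with its final state. Let $P^\theta_\pi$ be the matrix whose row $P^\theta_\pi(s)$ is the law of the outcome of $\pi$ from $s$ under $\theta$.

We call $\theta$ *$\epsilon$-accurate* if $\|P^\theta_\pi(s)-P^t_\pi(s)\|_1\le\epsilon$ for every $s$ and every plan of length at most $T$. Such a table predicts every return to within $\epsilon/2$, so its optimal plans are $\epsilon$-optimal in $M$.

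A plan splits into a first part $\pi'$ and a family of continuations $\pi_z$, indexed by the signals $z$ of the first part. For a matrix $X$ and a family $Y=(Y_z)$ of the corresponding shapes, put
$$(X\circ Y)(s;zz',s'')=\sum_{s'}X(s;z,s')\,Y_z(s';z',s'').$$
This product is bilinear, and $P^\theta_\pi=P^\theta_{\pi'}\circ(P^\theta_{\pi_z})_z$.

We use the Hellinger distance $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. It satisfies $\|p-p'\|_1\le2H(p,p')$ and $\sum\sqrt{pp'}=1-H^2/2$. When stochastic matrices are composed, the largest $L_1$ distance between corresponding rows is subadditive. So is the largest squared Hellinger distance, since lower bounds on the affinities $\sum\sqrt{pp'}$ multiply and forgetting the middle state cannot increase $H$.

## DOUBLE-CHECK

The algorithm maintains a set $V$ of candidate tables. In stage $\ell$ it makes them agree about all plans of length $2^\ell$. Whenever two candidates disagree about such a plan, it runs that plan repeatedly, looks at the end of each run, and discards the candidates that fit the outcomes badly.

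The required agreement $\delta$ is far coarser than the $T^{-1/2}$ needed to extrapolate from single steps. Disagreement may grow when the length doubles, and each stage brings it back to $\delta$.

**DOUBLE-CHECK**$(S,A,O,D,T,q,\epsilon,\beta)$:

1. Initialize:
   - $L=\lfloor\log T\rfloor+1$, the number of stages;
   - $R=d^{2^{q-1}}$, and $I=20R\lceil\log R\rceil$, the limit on rounds in a stage;
   - $\delta=\min\left\{\dfrac{\epsilon}{4L},\ \dfrac{(800I\sqrt T)^{-1/q}}{16L\sqrt I}\right\}$ and $\eta=\dfrac{\delta}{200\sqrt I}$;
   - $G=\lceil dT/\eta^2\rceil$, and $\Theta$, the set of tables each of whose rows is proportional to a vector with entries in $\{0,\dots,G\}$;
   - $K=\lceil2\eta^{-2}\ln(2|\Theta|LI/\beta)\rceil$, the sample size;
   - $V=\Theta$.
2. For each stage $\ell=0,\dots,L-1$, perform at most $I$ rounds of the following:
   - Find $\theta,\theta'\in V$, a state $s$ and a plan $\pi$ of length $2^\ell$ with $H(P^\theta_\pi(s),P^{\theta'}_\pi(s))>\delta$. If there are none, end the stage.
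   - Repeat $K$ times: execute Reach$(s)$, follow $\pi$, and look. Call the outcomes $y_1,\dots,y_K$.
   - With $\Lambda(\theta)=\sum_i\ln P^\theta_\pi(s;y_i)$, delete from $V$ every $\theta$ with $\Lambda(\theta)<\max_V\Lambda-2K\eta^2$.
3. Output any table in $V$.

The procedure Reach navigates in the manner of R-MAX (Brafman & Tennenholtz 2002). A state-action pair becomes *known* once $K_0=\lceil128D^2(n+\ln(4nk/\beta))\rceil$ of its successors have been recorded. Records persist between calls.

**Reach**$(s)$: Look. Until the state is $s$, repeat the following *attempt*.

1. Using the empirical transitions of the known pairs, compute a fully observing $2D$-step policy that maximizes the probability of *success*, which means visiting $s$ or using an unknown pair.
2. Follow it, looking after every action, and stop upon success. If an unknown pair was used, record its successor.

The whole run is aborted, with arbitrary output, if it needs more than
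$$Z=8(LIK+nkK_0)+\lceil32\ln(4/\beta)\rceil$$
attempts.

## Analysis

**Theorem 4 (DOUBLE-CHECK Correctness)** *Let $M$ have size $d$ and diameter at most $D$. Let $q,T\ge1$ be integers and $\epsilon,\beta\in(0,1)$. With probability at least $1-\beta$, DOUBLE-CHECK outputs an $\epsilon$-accurate table. It uses at most*
$$N=O\!\left(D\,d^{\,2^{q+2}}\left(T^{1/q}+\epsilon^{-2}+D^2\right)\log^4\frac{2T}{\epsilon\beta}\right)$$
*looks and $(T+1)N$ steps. The implied constant is absolute.*

The first two lemmas deal with sampling errors. The rest of the argument is deterministic, and shows that no stage exhausts its rounds.

**Lemma 5 (Navigation)** *The run is aborted with probability at most $\beta/2$.*

**Proof** Apply Hoeffding's inequality to every pair and every subset of $S$. With probability at least $1-\beta/4$, every pair that ever becomes known is estimated to within $1/(16D)$ in total variation.

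Suppose that all known pairs are this accurate at the start of an attempt. Then the success probability of every policy is estimated to within $1/8$. By Markov's inequality some policy succeeds with probability at least $1/2$, so the chosen one succeeds with probability at least $1/4$.

Call an attempt good if it succeeds or if it begins with an inaccurate known pair. Given the past, each attempt is good with probability at least $1/4$. By the Azuma–Hoeffding inequality, the probability of making $Z$ attempts with at most $Z/8$ good ones is at most $e^{-Z/32}\le\beta/4$. Each success ends a call or adds a record, so there are at most $LIK+nkK_0\le Z/8$ successes. ■

Let $\theta^\circ\in\Theta$ be obtained by rounding the entries of $Gt$ up and normalizing the rows. Then $\theta^\circ\ge t/(1+d/G)$ entrywise. Hence, for plans of length at most $T$,
$$P^{\theta^\circ}_\pi\ge e^{-\eta^2}P^t_\pi,\qquad\text{and so}\qquad H\big(P^{\theta^\circ}_\pi(s),P^t_\pi(s)\big)\le\eta.\tag{1}$$

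**Lemma 6 (Elimination)** *With probability at least $1-\beta/2$, the table $\theta^\circ$ is never deleted, and every $\theta$ that survives a round with experiment $(s,\pi)$ has $H(P^\theta_\pi(s),P^t_\pi(s))\le2\eta$.*

**Proof** Condition on the history before a round. Its outcomes are independent draws from $P^t_\pi(s)$. Writing $H_\theta$ for the distance in the statement,
$$\mathbf E\,e^{(\Lambda(\theta)-\Lambda(t))/2}=(1-H_\theta^2/2)^K\le e^{-KH_\theta^2/2}.$$
By Markov's inequality, the bound $\Lambda(\theta)-\Lambda(t)\le K\eta^2-KH_\theta^2$ fails with probability at most $e^{-K\eta^2/2}$. So with probability at least $1-\beta/2$ it holds for all $\theta\in\Theta$ in all rounds.

By (1), $\Lambda(\theta^\circ)\ge\Lambda(t)-K\eta^2$, and therefore $\theta^\circ$ survives. Every survivor then has $\Lambda(\theta)\ge\Lambda(t)-3K\eta^2$, which gives $H_\theta^2\le4\eta^2$. ■

We will approximate $P^\theta_\pi$ by polynomials in $\theta$, measuring the error in a norm that itself depends on $\theta$. For a real matrix $X$ of the same shape as $P^\theta_\pi$, define
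$$\|X\|_\theta^2=\max_s\sum_y\frac{X(s;y)^2}{P^\theta_\pi(s;y)}.$$
Here $0/0=0$, and a positive number divided by $0$ is infinite. The plan will be clear from context. The norm of a family is the largest norm of its members.

**Lemma 7 (Composition)** *Split a plan, and write $P^\theta_\pi=P'\circ P''$. Let $X$ and $Y$ have finite norms relative to $P'$ and $P''$. Then*
$$\|X\circ Y\|_\theta\le\|X\|_\theta\|Y\|_\theta.$$
*If the rows of every $Y_z$ sum to zero, then also*
$$\|X\circ P''+P'\circ Y\|_\theta^2\le\|X\|_\theta^2+\|Y\|_\theta^2.$$

**Proof** Run $\pi$ from $s$ under $\theta$. Let $f$ be the ratio $X/P'$ at the outcome of the first part, and $g$ the ratio $Y/P''$ at the outcome of the second. The ratio $(X\circ Y)/P^\theta_\pi$ is the conditional expectation of $fg$ given the outcome of $\pi$. Conditional expectation does not increase second moments, and $\mathbf Ef^2g^2\le\|X\|_\theta^2\|Y\|_\theta^2$.

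For the second claim, replace $fg$ by $f+g$. Given the first part, $g$ has mean zero, so $\mathbf E(f+g)^2=\mathbf Ef^2+\mathbf Eg^2$. ■

The next lemma is the main step.

**Lemma 8 (Low Degree)** *Let $1\le\ell<L$, and let $F$ be a set of at most $I+1$ tables. Suppose that $H(P^\theta_\pi(s),P^{\theta'}_\pi(s))\le\delta$ for all $\theta,\theta'\in F$, all $s$, and all plans of length $2^i$ with $i<\ell$. Then for every plan $\pi$ of length $2^\ell$ there is a matrix $Q$ of polynomials of degree at most $2^{q-1}$ such that*
$$\|Q(\theta)-P^\theta_\pi\|_\theta\le\eta\qquad\text{for all }\theta\in F.$$

**Proof** For $j\ge-1$, a *$j$-approximant* is a matrix of polynomials of degree at most $2^j$ whose rows sum to one on $F$. Thus a $(-1)$-approximant is constant. Its error for $\pi$ is $\max_{\theta\in F}\|Q(\theta)-P^\theta_\pi\|_\theta$. Let $e_j(i)$ be the infimum of this error, for the worst plan of length $2^i$. Clearly $e_j(i)\le e_{j-1}(i)$, and $e_j(0)=0$ for $j\ge0$. Put $\gamma=4\sqrt I\delta$.

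*Constant approximants.* We claim that $e_{-1}(i)\le\gamma$ for $i<\ell$. Fix a plan of length $2^i$ and a state. Let $p_\theta$ be the corresponding row, and let $\mu=\min_{\theta\in F}p_\theta$ entrywise. For $\theta\in F$,
$$\mathbf E_{p_\theta}\Big(1-\frac{\mu}{p_\theta}\Big)^2\le4\sum_y\Big(\sqrt{p_\theta(y)}-\sqrt{\mu(y)}\Big)^2\le4\sum_{\theta'\in F}H^2(p_\theta,p_{\theta'})\le4I\delta^2.$$
The mean of $\mu/p_\theta$ is $\|\mu\|_1$, so $\|\mu\|_1\ge1-2\sqrt I\delta\ge1/2$. The constant row $\mu/\|\mu\|_1$ therefore has squared error
$$\mathrm{Var}_{p_\theta}(\mu/p_\theta)\big/\|\mu\|_1^2\le16I\delta^2=\gamma^2.$$

*Recursion.* Let $j\ge0$ and $i<\ell$. Split a plan of length $2^{i+1}$ in half, so that $P=P'\circ P''$. For the two halves take constant approximants $B',B''$, $j$-approximants $Q',Q''$, and $(j-1)$-approximants $\bar Q',\bar Q''$. Choose them optimal up to a slack, which we let tend to zero. Define
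$$Q=Q'\circ B''+B'\circ Q''-B'\circ B''+(\bar Q'-B')\circ(\bar Q''-B'').$$
This is a $j$-approximant. With $E'=Q'-P'$ and $E''=Q''-P''$, bilinearity gives
$$\begin{aligned}Q-P={}&(E'\circ P''+P'\circ E'')+E'\circ(B''-P'')+(B'-P')\circ E''\\&+(\bar Q'-P')\circ(\bar Q''-B'')+(P'-B')\circ(\bar Q''-P'').\end{aligned}$$
The rows of $E''$ sum to zero, and $\|\bar Q''-B''\|_\theta\le2\gamma$. Lemma 7 yields
$$e_j(i+1)\le\sqrt2\,e_j(i)+2\gamma e_j(i)+3\gamma e_{j-1}(i)\le\sqrt2\,e_j(i)+5\gamma e_{j-1}(i).\tag{2}$$

*Solution.* Put $a_j(i)=2^{-i/2}e_j(i)$. Then $a_j(i+1)\le a_j(i)+4\gamma a_{j-1}(i)$. Summing over $i$ and inducting on $j$ gives $a_j(i)\le\gamma(4\gamma L)^{j+1}$ for $j\ge0$ and $i\le\ell$. By the choice of $\delta$,
$$e_{q-1}(\ell)\le\sqrt T\,\gamma\,(4\gamma L)^q\le\frac{4\sqrt I\delta}{800I}=\eta.$$
The infimum is attained, since on the finite set $F$ this is a finite-dimensional best-approximation problem. ■

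**Lemma 9 (Rounds)** *On the event of Lemma 6, every stage has fewer than $I$ rounds.*

**Proof** After a round, all survivors agree about its experiment to within $4\eta\le\delta$. So no experiment is repeated, and stage 0 has at most $nk<I$ rounds.

Suppose that a stage $\ell\ge1$ has $I$ rounds, and take the first such stage. Let $(s_i,\pi_i)$ be the experiment of round $i$. Write $p_i^\theta=P^\theta_{\pi_i}(s_i)$ and $H_i(\theta)=H(p^\theta_i,p^{\theta^\circ}_i)$. One of the two tables found in round $i$, call it $\theta_i$, has $H_i(\theta_i)>\delta/2$. For $i'>i$ the table $\theta_{i'}$ survived round $i$, so $H_i(\theta_{i'})\le4\eta$.

All earlier stages ended in agreement, so $F=\{\theta^\circ,\theta_1,\dots,\theta_I\}$ satisfies the hypothesis of Lemma 8. Let $Q_i$ be the resulting approximant for $\pi_i$. Splitting $\pi_i$ in half also shows that $H_i(\theta)\le\sqrt2\delta$ on $F$.

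*Reduction to scalars.* Define a function of the outcome by
$$\phi_i=\frac{\sqrt{p_i^{\theta_i}}-\sqrt{p_i^{\theta^\circ}}}{\sqrt{p_i^{\theta_i}}+\sqrt{p_i^{\theta^\circ}}}.$$
Then $|\phi_i|\le1$ and $\langle\phi_i,p_i^{\theta_i}-p_i^{\theta^\circ}\rangle=H_i(\theta_i)^2>\delta^2/4$. Also $\big\|\phi_i\sqrt{p_i^{\theta^\circ}}\big\|_2\le\sqrt2\delta$, and hence $\big\|\phi_i\sqrt{p^\theta_i}\big\|_2\le2\sqrt2\delta$ on $F$. By Cauchy–Schwarz, for $\theta\in F$,
$$|\langle\phi_i,p_i^\theta-p_i^{\theta^\circ}\rangle|\le3\sqrt2\,\delta H_i(\theta),\qquad|\langle\phi_i,Q_i(\theta)(s_i)-p^\theta_i\rangle|\le3\delta\eta.$$
Since $\eta=\delta/(200\sqrt I)$, the polynomials
$$f_i(\theta)=\delta^{-2}\langle\phi_i,\,Q_i(\theta)(s_i)-p_i^{\theta^\circ}\rangle$$
satisfy
$$f_i(\theta_i)\ge\frac15,\qquad|f_i(\theta_{i'})|\le\frac1{8\sqrt I}\ \text{ for }i'>i,\qquad|f_i|\le7\ \text{ on }F.\tag{3}$$

*Volume.* A row of a table sums to one, so each $f_i$ agrees on $F$ with a homogeneous polynomial of degree $2^{q-1}$. The $f_i$ therefore span a space of functions on $F$ of dimension $R'\le R$.

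Fix a basis of this space, and choose $R'$ points of $F$ that maximize the absolute determinant of its evaluation matrix. By Cramer's rule, $f_i(\theta)=\langle x_i,g(\theta)\rangle$, where $x_i$ lists the values of $f_i$ at those points and $g(\theta)\in[-1,1]^{R'}$. Let
$$\Sigma_i=\frac{\mathrm{Id}}{50R}+\sum_{j<i}x_jx_j^\top.$$
By (3), $g(\theta_i)^\top\Sigma_ig(\theta_i)\le\frac1{50}+\frac1{64}<\frac1{25}$, while $\langle x_i,g(\theta_i)\rangle^2\ge\frac1{25}$. Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i\ge1$, and so $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

The mean eigenvalue of $\Sigma_{I+1}$ is at most $\frac1{50R}+49I$. Hence $2^I\le(1+2450RI)^R$. But $2^{I/R}\ge R^{20}$, whereas $1+2450RI\le2^{16}R^3\le R^{19}$. This is a contradiction. ■

**Proof (Theorem 4: DOUBLE-CHECK Correctness)** With probability at least $1-\beta$, the run is not aborted and the event of Lemma 6 holds. By Lemma 9, every stage then ends in agreement. For plans of length $2^\ell$ with $\ell<L$, the output is thus within Hellinger distance $\delta$ of $\theta^\circ$. By (1) it is within $L_1$ distance $4\delta$ of $t$. Every length up to $T$ is a sum of at most $L$ such powers of two, so the error is at most $4L\delta\le\epsilon$.

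For the cost, note that
$$\eta^{-2}=O\big(L^2I^4(T^{1/q}+\epsilon^{-2})\big),\qquad|\Theta|\le(G+1)^d,\qquad d\le R.$$
It follows that
$$LIK=O\Big(R^8(T^{1/q}+\epsilon^{-2})\log^4\frac{2T}{\epsilon\beta}\Big),$$
where $R^8=d^{2^{q+2}}$. There are at most $2LIK+2DZ$ looks, which is within the stated bound. At most $T$ actions separate consecutive looks. ■

## Lower Bound

Fix an integer $q\ge1$ and put $h=2^q$. Let $\kappa\ge64h$ be an integer and $W\ge8h$ an even integer.

**Definition 10 (Ladder)** *For a secret $x=(x_0,\dots,x_{h-1})\in\{1,\dots,\kappa\}^h$, the UMDP $M_x$ has rungs $0,\dots,h$ and a dead state $\bot$. The initial state is $0$. The reward is $1$ at $h$ and $0$ elsewhere.*

*The action* restart *leads to $0$, and* scramble *leads to a uniformly random state. The other actions are the keys $1,\dots,\kappa$. A key does nothing at $h$ or $\bot$. At a rung $i<h$ it has two successive effects.*

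1. *If the key is $x_i$ and a fresh coin of bias $8h/W$ shows heads, the state climbs to $i+1$.*
2. *Unless the state is now $h$, it undergoes a slip of a fresh random level $J\in\{0,\dots,q+1\}$. A slip of level $J\le q$ rounds the rung down to a multiple of $2^J$. A slip of level $q+1$ leads to $\bot$. The law of $J$ is given by*
$$\Pr(J>v)=\tfrac14W^{-v}\quad(0\le v<q),\qquad\Pr(J>q)=\tfrac14W^{-q-1}.$$

The size is $(h+2)^2(\kappa+2)$. Repeated scrambling shows that the diameter is at most $h+2$.

**Theorem 11 (Ladder Hardness)** *Let $T\ge4W^{q+1}$. Suppose that an algorithm never looks more than $N$ times, and that in every $M_x$ it outputs, with probability at least $2/3$, a $\frac1{20}$-optimal $T$-step plan from rung $0$. Then, however many steps it takes,*
$$N\ge\frac13\min\left\{\frac Wh,\ \Big(\frac\kappa{32h}\Big)^h\right\}-4.$$

We show that an agent who knows the secret can climb blindly, and that a look is almost useless to one who does not.

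**Lemma 12 (Informed Climbing)** *Some plan has $T$-step return greater than $0.55$ in $M_x$.*

**Proof** It suffices to give a randomized plan. Restart, and then play $x_i$ for a fresh uniform $i$ at each step. Every rung below $h$ is then climbed with probability at least $8/W$.

We claim the following for $0\le v\le q$. Let $i<h$ be a multiple of $2^v$, and start on a rung at least $i$. Conditional on no slip of level above $v$ in the next $W^v$ steps, these steps end on a rung at least $i+2^v$ with probability at least $8/W$.

This is clear for $v=0$. For the step from $v$ to $v+1$, condition on no slip of level above $v+1$. The slips remain independent. The state never falls below $i$, and once it reaches $i+2^{v+1}$ it never falls below that.

Divide the $W^{v+1}$ steps into $W/2$ windows of length $2W^v$. A window has no slip of level above $v$ with probability at least $1/2$. By two uses of the claim for $v$, it ends at or above $i+2^{v+1}$ with probability at least $32/W^2$, whatever happened before. Some window does so with probability at least $1-e^{-16/W}\ge8/W$. This proves the claim.

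With probability at least $3/4$, there is no slip of level $q+1$ in $W^{q+1}$ steps. Given this, $W$ uses of the claim for $v=q$ show that $h$ is reached with probability at least $1-e^{-8}$. The state is then $h$ for at least $3/4$ of the horizon. The return is at least $\frac9{16}(1-e^{-8})>0.55$. ■

Let $M_\emptyset$ be the ladder in which no climb ever occurs. Couple it with $M_x$ by using the same slips and the same results of scrambling. Put $\zeta=32h/\kappa\le1/2$ and $\xi=h/W+\zeta^h$.

**Lemma 13 (Uninformed Climbing)** *Fix any initial state and any finite action sequence $w$, and let $x$ be uniform. The final states in $M_x$ and $M_\emptyset$ differ with probability at most $\xi$.*

**Proof** By conditioning on the state after the last restart or scramble, we may assume that $w$ consists of keys and that both processes start on the same rung below $h$. Write $X_\tau$ and $X^\emptyset_\tau$ for their states after $\tau$ steps. Until $X$ reaches $h$, either both are dead or both are on rungs with $X^\emptyset\le X$.

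For $0<i<h$, let $v(i)$ be the exponent of the largest power of two dividing $i$. Put $v(0)=q+1$ and $v(h)=\infty$. A slip *dislodges* $i$ if it would move an agent standing on $i$. This has probability $\rho_i=W^{-v(i)}/4$.

*One rung.* Suppose that $X_\tau=b\ne X^\emptyset_\tau$. Then $b$ is a rung and $b\ge1$. We claim that $X$ climbs from $b-1$ to $b$ in some step $u\le\tau$, and that no slip in steps $u,\dots,\tau$ dislodges $b$.

This is clear for $b=h$. Otherwise consider the interval $[b,b+2^{v(b)})$. A slip that does not dislodge $b$ moves no state into or out of this interval. A slip that dislodges $b$ always ends outside it, because it contains no multiple of $2^{v(b)+1}$. The only way in is therefore a climb from $b-1$, and the last such climb has the required property. If there were no such climb, both processes would have started in the interval and no slip would have dislodged $b$. Then $b\le X^\emptyset_\tau\le X_\tau=b$, a contradiction.

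*A witness.* Suppose that the final states differ, and that $X$ ends at $b$. Apply the claim repeatedly, each time to the moment just before the climb last found, until the two processes agree at that moment. This gives a rung $c<b$ and steps $u_c<\dots<u_{b-1}$, with $X^\emptyset$ at $c$ just before step $u_c$.

Let $\sigma$ be the first time at which $X^\emptyset=c$. Put $u_{c-1}=\sigma+1$ and $u_b=|w|+1$. Then:

- for $c\le i<b$, the key of step $u_i$ is $x_i$ and its coin shows heads;
- for $c\le i\le b$, no slip in steps $u_{i-1},\dots,u_i-1$ dislodges $i$.

The second statement holds for $i=c$ because $X^\emptyset$ never returns to a rung that it has left.

*Counting witnesses.* Fix $c<b$, put $m=b-c$, and condition on $\sigma$, which is a stopping time for the slips. For given steps $u_i$, the listed events have probability
$$\Big(\frac{8h}{W\kappa}\Big)^m\prod_{i=c}^b(1-\rho_i)^{u_i-u_{i-1}}.$$
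The $m+1$ exponents are nonnegative and have a fixed sum, so any $m$ of them determine the last. Let $i^*$ maximize $v$ on $[c,b]$. Drop its factor and sum the other geometric series. The total is at most
$$\zeta^mW^{e-m},\qquad\text{where}\quad e=\sum_{i\in[c,b],\ i\ne i^*}v(i).$$

If $(c,b)\ne(0,h)$, then every $i$ in this sum lies strictly between $0$ and $h$, and $2^{v(i)}$ divides $i-i^*$. So $2^e$ divides $(i^*-c)!\,(b-i^*)!$, which divides $m!$. Hence $e\le m-1$. These pairs contribute at most $h\sum_{m\ge1}\zeta^m/W\le h/W$.

If $(c,b)=(0,h)$, then $e=(q+1)+(h-1-q)=h$, and the contribution is $\zeta^h$. ■

**Proof (Theorem 11: Ladder Hardness)** Draw $x$ uniformly and run the algorithm in $M_\emptyset$. This run is independent of $x$. Condition on the algorithm's random bits and on the run up to any look, or at its start. The current state and the actions before the next look are then fixed.

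By Lemma 13, a coupled copy of $M_x$ started from that state gives a different answer to the next look with probability at most $\xi$. So, except with probability $N\xi$, the algorithm behaves identically in $M_x$ and $M_\emptyset$.

In $M_\emptyset$, every plan from rung $0$ has return at most $1/(h+2)\le1/4$. Fix a plan, and let $\Delta(x)$ be the expected fraction of its steps at which the coupled states differ. Its return in $M_x$ is at most $1/4+\Delta(x)$, and Lemma 13 gives $\mathbf E\Delta(x)\le\xi$. By Lemma 12, a $\frac1{20}$-optimal plan has return above $1/2$. By Markov's inequality, a fixed plan achieves this for at most a $4\xi$ fraction of the secrets.

The algorithm thus succeeds with probability at most $(N+4)\xi$. This must be at least $2/3$, which gives the bound. ■

The two theorems together determine the trade-off.

**Theorem 14 (Observation Complexity)**

*(a) Let $\lambda=\log T/\log d$. As $\lambda\to\infty$ with $d\ge\log^4T$,*
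$$N^*(d,T)=T^{(1+o(1))/\log\lambda}.$$

*(b) Fix an integer $q\ge3$. The bound $N^*(d,T)=O(d^aT^{1/q}\,\mathrm{polylog}\,T)$ holds for $a=2^{q+2}+3$, and fails for every $a<2^{q-2}/q$.*

*Both statements also hold when restricted to UMDPs.*

**Proof** (a) For the upper bound, use Theorem 4 with $D=d$, $\epsilon=1/20$, $\beta=1/3$ and $q=\lfloor\log\lambda-2\log\log\lambda\rfloor$. Then $d^{2^{q+2}}\le T^{4/\log^2\lambda}$. Apart from $T^{1/q}$, the remaining factors are $d^{O(1)}=T^{O(1/\lambda)}$.

For the lower bound, take the ladder with $q=\lceil\log\lambda\rceil$ and $\kappa=\lceil\sqrt d\,\rceil$. Let $W$ be the largest even integer with $4W^{q+1}\le T$. Here $d\to\infty$ and
$$\lambda\le h<2\lambda\le2d^{1/4}/\log d.$$
So eventually the size and diameter are at most $d$, and $\kappa/(32h)\ge d^{1/4}$. This gives $(\kappa/(32h))^h\ge T^{1/4}$.

Moreover $\log W=(1+o(1))\log T/\log\lambda$, and $\log h=o(\log W)$. Theorem 11 therefore applies and gives $N^*\ge W^{1-o(1)}$.

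(b) The upper bound is Theorem 4. For the lower bound, take the ladder with parameter $q-2$, so that $h=2^{q-2}$. Let $\kappa\to\infty$ through even integers, with $W=\kappa^h$ and $T=4W^{q-1}$. Then $d=\Theta(\kappa)$ and $N^*=\Omega(\kappa^h)$. The stated bound would force $h\le a+h(q-1)/q$, that is, $a\ge h/q$. ■

## Discussion

### Interaction Complexity

Fox and Tennenholtz measure the average reward of the whole run, less the cost of its looks. They compare it with $U^*$, the return of the best $T$-step plan from the worst initial distribution. UR-MAX takes on the order of $(T+C)^6$ steps to approach $U^*$, with no assumption on the diameter or on the effect of a look. Under our two assumptions the exponent can be brought arbitrarily close to one.

**Corollary 15 (Interaction Complexity)** *Fix $q$. In models of size $d$ and diameter at most $D$, an expected net average reward of $U^*-4\epsilon$ is attained in*
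$$(T+C)^{1+1/q}\,\mathrm{poly}\big(d,D,1/\epsilon,\log(T+C)\big)$$
*steps.*

**Proof** Let $T_1=T\lceil(C+1)/(\epsilon T)\rceil$. Run DOUBLE-CHECK with horizon $T_1$ and $\beta=\epsilon$, using at most $N$ looks. Then repeat phases, each consisting of a look followed by the learned table's best $T_1$-step plan from the observed state.

Concatenating optimal $T$-step plans shows that the best $T_1$-step return from any state is at least $U^*$. In a complete phase, the expected loss per step relative to $U^*$ is at most $\epsilon$ from planning, $\epsilon$ from the look, and $\epsilon$ from the possibility of failure. Learning and one incomplete phase lose at most $4NT_1$ in total. So $\lceil4NT_1/\epsilon\rceil$ steps suffice. ■

### Looks That Disturb the State

In the model of Fox and Tennenholtz, a look reveals $s$ and then moves the state according to row $s$ of an unknown stochastic matrix $\Gamma$. Our method tolerates this if $\Gamma$ is well conditioned.

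Let $\|X\|$ be the largest $L_1$ norm of a row of $X$. If a look preserves every state with probability at least $2/3$, for example, then $\|\Gamma^{-1}\|\le3$. The diameter is now measured in the MDP of observed states, in which a move applies $\Gamma$ and then an action.

**Theorem 16 (Disturbing Looks)** *Suppose that this diameter is at most $D$ and that $\|\Gamma^{-1}\|\le\nu$, for known $D$ and $\nu$. For every integer $q\ge1$, an $\epsilon$-accurate table can be found with probability at least $1-\beta$ from*
$$d^{O(2^q)}\,T^{2/q}\,\mathrm{poly}\big(D,\nu,1/\epsilon,\log(2T/\beta)\big)$$
*looks.*

**Proof** Let each candidate include a gridded matrix $\Gamma^\theta$, so that it predicts row $s$ of $\Gamma^\theta P^\theta_\pi$ for the experiment $(s,\pi)$. Test disagreement in $L_1$ rather than in $H$, and begin with an extra stage for the empty plan. Set
$$R=(2d)^{2^{q-1}+1},\quad I=20R\lceil\log(\nu R)\rceil,\quad\delta=\min\left\{\frac\epsilon{6\nu L},\ \frac{(800\nu T\sqrt I)^{-1/q}}{12\nu L}\right\}.$$
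Define the other parameters as before, with $T+1$ in $G$ and with $L+1$ in $K$ and $Z$. Lemmas 5 and 6 and inequality (1) have the same proofs. The first two stages have at most $n$ and $nk$ rounds.

We have $\|\Gamma^{\theta^\circ}-\Gamma\|\le2\eta\le1/(2\nu)$, so the inverse of $\Gamma^{\theta^\circ}$ has norm at most $2\nu$. Also,
$$\Gamma^{\theta^\circ}(P^\theta_\pi-P^{\theta^\circ}_\pi)=(\Gamma^\theta P^\theta_\pi-\Gamma^{\theta^\circ}P^{\theta^\circ}_\pi)+(\Gamma^{\theta^\circ}-\Gamma^\theta)P^\theta_\pi.$$
Hence, once a stage ends in agreement, all its plans and survivors satisfy $\|P^\theta_\pi-P^{\theta^\circ}_\pi\|\le\gamma$, where now $\gamma=4\nu\delta$.

In Lemma 8, use the submultiplicative norm $\|\cdot\|$ and the constant approximants $P^{\theta^\circ}_\pi$. Inequality (2) holds with $2$ in place of $\sqrt2$. It gives error at most $T\gamma(3\gamma L)^q\le\eta$. The predictions are then approximated to within $\eta$ by $\Gamma^\theta Q(\theta)$, which has degree at most $2^{q-1}+1$ in at most $2d$ variables.

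In Lemma 9, let $\phi_i$ be the sign of $p_i^{\theta_i}-p_i^{\theta^\circ}$, and normalize $f_i$ by $\delta$ instead of $\delta^2$. The distance $\|p^\theta_i-p^{\theta^\circ}_i\|_1$ exceeds $\delta/2$ at $\theta_i$. It is at most $8\eta$ at later tables, and at most $\delta+2\gamma$ on $F$. So (3) holds with $10\nu$ in place of $7$. The volume argument gives $2^I\le(1+5000\nu^2RI)^R$, again a contradiction.

The output has error at most $L(\gamma+2\eta)\le\epsilon$. Counting looks as in Theorem 4 gives the bound. ■

### The Role of the Diameter

Without a diameter bound, a standard combination lock forces $\Omega(T/\log T)$ looks in an UMDP with $O(\log T)$ states and four actions.

For large $T$, take the ladder's states and rewards with $h=\lceil\log T\rceil$ and $W=\lfloor T/(4h)\rfloor$. The actions are restart, two keys, and *try*. From any rung below $h$, try leads to $\bot$ with probability $1/(4W)$. Otherwise it leads to rung $1$ with probability $8/W$, and to rung $0$ with the remaining probability. At a rung $0<i<h$, the key $x_i$ climbs and the other key leads to $0$. Elsewhere, keys and try do nothing.

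Repeating try, $x_1,\dots,x_{h-1}$ earns at least $\frac9{16}(1-e^{-8})$. Compare this model with the one in which try never enters rung $1$. Starting from $0$ or $\bot$, the final states differ only if the last try entered rung $1$, or if $h$ was reached since the last restart. For uniform $x$, these events have probabilities at most $8/W$ and $32\cdot2^{1-h}$. The proof of Theorem 11 now applies with $\xi=O(\log T/T)$.

### Open Questions

For disturbing looks with $D,\nu\le d$, in the range of Theorem 14(a), our bounds place the exponent of $T$ between $(1+o(1))/\log\lambda$ and $(2+o(1))/\log\lambda$. We do not know the right constant. We also do not know whether our upper bounds can be attained in polynomial time with an oracle for planning.
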